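# On the Consistency of Lists of Direct Causes in Two and in Three Frames

Claude

*Autonomous unpublished manuscript*

*Abstract:* Whether one variable is a direct cause of another depends on the frame, that is, on the set of variables considered. Spohn observed that within a single frame such hypotheses do not constrain one another. The paper determines what happens in several frames. Throughout, the variables have one common temporal order and finite ranges which are not fixed in advance, the models are strictly positive probability measures or natural conditional functions, and faithfulness is not assumed. For two frames, consistency is characterized by a graphical criterion which is the same for both kinds of model and can be checked in polynomial time. For three frames, even nested ones, consistency is undecidable for both kinds.

When Spohn (1994) took stock of the theory of conditional independence, the general problem looked forbidding, but its causal part was in good order. Building on Geiger and Pearl (1990) and Hunter (1991), he showed in his Theorem 9 that the graphoid laws yield all the consequences of a list of direct causes. He concluded that hypotheses about direct causation are logically independent of each other. However, his notion of a direct cause is relative to a set of variables, and in his note 21 he proposed to overcome this relativity by comparing smaller sets with larger ones.

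In this note I ask what logic governs that comparison. We shall see that for two sets the logical independence is lost, but can be replaced by a simple and complete criterion. We shall also see that this is the exact limit: for three sets no effective criterion exists.

Let $I$ be a finite set of variables in a linear temporal order, each with finitely many values, and let all combinations of values be possible. A *natural conditional function* or *NCF* $\kappa$ gives each $I$-state a natural number as its rank, the least rank being 0. The rank of an event is the least rank of its members, and $\kappa(A\mid B)=\kappa(A\cap B)-\kappa(B)$. By a *model* I mean either a strictly positive probability measure or an NCF. I write $K\perp L\,/\,M$ if the probabilities or ranks of $K$-states conditional on $(L\cup M)$-states do not vary with $L$. A *frame* is a subset of $I$. Spohn's explication of direct causation is then

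**Definition 1:** For $Y$ in the frame $J$, let $J_{<Y}$ be the set of predecessors of $Y$ in $J$. In a given model, $X\in J_{<Y}$ is a *direct cause of $Y$ in $J$* iff not $Y\perp X\,/\,J_{<Y}-\{X\}$. The set of these $X$ is $C_J(Y)$.

Hypotheses about this relation are collected in

**Definition 2:** A *list of direct causes* $G$ over $J$ assigns a set $G(Y)\subseteq J_{<Y}$ to each $Y\in J$. A model *conforms to* $G$ iff $C_J(Y)\subseteq G(Y)$ for all $Y\in J$, and it *realizes* $G$ iff equality holds throughout. Several lists are *consistent*, for measures or for NCFs, iff for some choice of finite ranges one model of that kind realizes them all.

Every single list is consistent. So what does a list over a large frame say about a smaller one? If the model is faithful, i.e. has no independencies besides those entailed by the large list, the answer is given by d-separation (cf. Verma and Pearl, 1991). But Definition 1 does not require faithfulness, and without it many small lists may go with the same large one. In order to describe them we need

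**Definition 3:** Let $G$ be a list over $I$, let $J\subseteq I$, and draw an arrow from $X$ to $V$ whenever $X\in G(V)$. A variable *points to* $V\in J$ iff a nonempty chain of arrows leads from it to $V$ without intermediate members in $J$. Two members of $J$ are *linked* iff some variable outside $J$ points to both. A nonempty set $T\subseteq J$ is *admissible for $G$ in $J$* iff there is a set $S\subseteq J$, connected by links among its members, such that each variable in $(S-T)\cup(T-S)$ points to a member of $S$. Such an $S$ is a *witness* for $T$.

These are the "parameterizing sets" with which Evans (2018) determines the dimension of a Bayesian network with hidden variables. They have a second meaning, stated in

**Theorem 1:** Let $G$ be a list over $I$, $Y\in J\subseteq I$, and $C\subseteq J_{<Y}$. For strictly positive measures and for NCFs alike, there is a model with suitable finite ranges which conforms to $G$ and has $C_J(Y)=C$ if and only if $C\cup\{Y\}$ is admissible for $G$ in $J$.¹

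For example, take the arrows $X_1\to X_2\to X_3\to X_4$ and $X_2\leftarrow U\to X_4$, and omit $U$. Then the direct causes of $X_4$ may form any of the eight conceivable sets except $\{X_1\}$ and $\{X_1,X_3\}$. The two exceptions reflect the constraint found by Robins (1986) and Verma and Pearl (1991). If $X_3$ is omitted too, $\{X_1\}$ becomes possible.

Constraints of this sort are the only ones between two frames, whether or not one contains the other:

**Theorem 2:** Let $G_1$ and $G_2$ be lists over frames $J_1$ and $J_2$ with a common temporal order, and let $J=J_1\cap J_2$. Then the following are equivalent:

(a) $G_1$ and $G_2$ are consistent for strictly positive measures;

(b) they are consistent for NCFs;

(c) whenever $\{i,j\}=\{1,2\}$, $Y\in J$, and $G_i(Y)\subseteq J$, the set $G_i(Y)\cup\{Y\}$ is admissible for $G_j$ in $J$.

Condition (c) can be checked in polynomial time.

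A good deal of Spohn's picture thus survives. Consistency can be checked one effect at a time, and probabilistic and deterministic causation still run in parallel. Since the criterion handles one refinement of a frame, one might expect some variant of it to handle two successive refinements. It does not:

**Theorem 3:** It is undecidable whether three lists of direct causes over nested frames $I_1\subset I_2\subset I_3$, with a common temporal order and unprescribed finite ranges, are consistent. This holds for strictly positive measures and for NCFs. Indeed, no algorithm separates the triples consistent for both kinds of model from those consistent for neither.

How does this compare with the known negative results? Studený (1992, 1995) excluded finite axiomatizations of conditional independence for measures and for NCFs. Li (2023) and Kühne and Yashfe (2022) proved that implication between probabilistic independence statements is undecidable. Closest to Theorem 3 is Li (2024), who showed that two Bayesian networks suffice as premises.

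These undecidability theorems admit zero probabilities, and their proofs encode algebra by functional dependencies. Nor do they impose a common temporal order. Spohn's causal theory demands both strict positivity and such an order, and these demands matter. Under them, two networks on the same variables simply amount to the network of their common arrows, and two lists on different frames are covered by Theorem 2.

The proof must therefore find another source of complexity. The largest frame is used to impose one independence condition on each of several variables $Y_1,\dots,Y_m$. The middle frame says that these variables form a Markov chain, so that $Y_m$ inherits all the conditions. Together, the conditions transport a certain quantity unchanged along the computation of a counter machine. If the machine accepts, this forces $Y_m$ to be independent of the very variables which the smallest frame declares to be its causes. The main work is to construct models of both kinds when the machine rejects. All proofs are in the appendix, including that of

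**Theorem 4:** For either kind of model, the inconsistent triples of lists over nested frames are not recursively enumerable. Moreover, no computable function of the number of variables bounds the number of values needed to realize the consistent triples.

To summarize: For strictly positive measures and NCFs with unprescribed finite ranges, hypotheses about direct causation are unconstrained in one frame, obey exactly the constraints of Theorem 2 in two frames, and have no complete effective system of laws in three. Spohn closed his paper with the hope that a finite search for counter-examples would yield a recursive axiomatization. For fixed ranges, consistency is indeed decidable. But no search can cover all ranges, even if we attend only to the causal statements which motivated the inquiry.

## Appendix

*Preliminaries:* Arguments meant for both kinds of model are written for a measure $p$. For NCFs, read sums as minima, products as sums, quotients as differences, 1 as 0, and 0 as $\infty$. I use three simple facts.

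(F1) $C_J(Y)$ consists of the predecessors with which the function $p(Y\mid J_{<Y})$ varies. Hence a model conforms to $G$ iff its marginal on $J$ is a product of conditional distributions $p(Y\mid G(Y))$. Any strictly positive choice of these factors defines a conforming model.

(F2) Take the independent product of two models, letting each variable be the pair of its two versions.² Conditional distributions multiply, and the two components can be varied separately. So each $C_J(Y)$ is the union of the corresponding sets in the factors. Hence lists are consistent if each of their arrows is a direct causal relation in some model conforming to all of them.

(F3) A *parity model for $T$* is one in which all variables are bits and the probability or rank of a state is a nonconstant function of the sum of $T$ modulo 2. Its marginal on a frame not including $T$ is uniform. In a frame including $T$, the last member of $T$ has the other members as its direct causes, and no other variable has any.

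*Proof of Theorem 1:* Put $T=C\cup\{Y\}$, and call the variables outside $J$ hidden.

Suppose first that $p$ conforms to $G$ and $C_J(Y)=C$. For $S\subseteq J$ define a strictly positive function of $J$-states by

$$Q_S=\sum_{(I-J)\text{-states}}\ \prod_{V\in S\cup(I-J)}p(V\mid G(V)).$$

Let $U_S$ be the set of hidden variables pointing to a member of $S$. No arrow leads from another hidden variable into $S\cup U_S$. So the other hidden variables sum out in reverse temporal order, and $I-J$ may be replaced by $U_S$ in the formula. This has three consequences.

(i) $Q_S$ varies only with members of $S$ and variables pointing to them.

(ii) If $V\in S$ points to no member of $S$, then $V$ occurs only in its own factor, and $\sum_VQ_S=Q_{S-\{V\}}$.

(iii) If $S$ splits into parts $S'$ and $S''$ with no link between them, then $U_{S'}$ and $U_{S''}$ are disjoint, and $Q_S=Q_{S'}Q_{S''}$.

Let $f=p(Y\mid J_{<Y})$. Since $Q_J$ is the marginal on $J$, repeated use of (ii) shows that

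$$Q_S=f\cdot Q_{S-\{Y\}}\tag{1}$$

holds for $S=J_{<Y}\cup\{Y\}$. Take a minimal $S$ containing $Y$ for which (1) holds.

This $S$ is connected, for otherwise (iii) would let us cancel the components not containing $Y$. Each $V\in S-T$ points into $S$, for otherwise we could sum (1) over $V$, with which $f$ does not vary, and obtain (1) for $S-\{V\}$. Finally, $f$ varies with each member of $T-S$, so by (1) and (i) these point into $S$ as well. Thus $S$ is a witness.

For the converse I prove a little more:

(F4) *If $T$ is admissible, then some model of either kind conforms to $G$ and has a parity model for $T$ as its marginal on $J$.*

Let $S$ be a witness. We use independent *free* bits, which are uniform, and *noise* bits, whose value 1 has probability $1/4$ or rank 1. Addition of bits is modulo 2. If $X$ points to $V$, a bit of $X$ can be *sent* to $V$: each hidden variable on the chain gets a new component, equal to the preceding one plus fresh noise.

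Let each member of $J-S$ be a free bit, and give each hidden variable a free bit as a first component. Choose a spanning tree of links in $S$. For each tree edge, let a hidden variable responsible for it send a new free bit to both ends. Let each member of $(S-T)\cup(T-S)$ send itself to one member of $S$. Let each $V\in S$ be the sum of what it receives and fresh noise. Every bit is free or has its own noise, so all states are possible, and the model conforms to $G$.

For $V\in S$, let $V'$ be $V$ plus the members of $J$ sent to $V$. Replacing each such $V$ by $V'$ is a triangular, hence bijective, transformation of $J$-states. Now $V'$ is the sum of the free bits of the tree edges at $V$, plus noise. Without the noise, the vector $(V')_{V\in S}$ would be uniform on the vectors of even sum. With the noise, its probability or rank is therefore a function of $\sum_SV'$ alone, and even sums are strictly favored. This vector is also independent of $J-S$. Since $\sum_SV'=\sum_TV$, (F4) follows, and (F3) gives $C_J(Y)=C$. ∎

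*Proof of Theorem 2:* Suppose a model realizes both lists, $Y\in J$, and $G_i(Y)\subseteq J$. Then the distribution of $Y$ given its predecessors in $J_i$ is also its distribution given $J_{<Y}$. So $C_J(Y)=G_i(Y)$, and Theorem 1 applied to $G_j$ yields (c).

Conversely, assume (c), take $Y\in J_i$, and put $T=G_i(Y)\cup\{Y\}$. If $T\not\subseteq J$, use a parity model for $T$ on $J_1\cup J_2$, which is uniform on $J_j$. If $T\subseteq J$, use the model on $J_j$ provided by (F4), and let the members of $J_i-J$ be independent free bits. In either case the model conforms to both lists and has $C_{J_i}(Y)=G_i(Y)$. So (F2) gives (a) and (b).

It remains to test the admissibility of a set $T$ with last member $Y$. If $S$ is a witness, the last member of $S\cup T$ cannot point into $S$. Hence it lies in $S\cap T$ and is $Y$. Start with $J_{<Y}\cup\{Y\}$, and repeatedly delete any variable which is not connected with $Y$ within the current set, or which lies outside $T$ and does not point into the current set. No member of a witness is ever deleted. So $T$ is admissible iff the final set is a witness. This takes polynomial time. ∎

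*Proof of Theorem 3:* There are six steps.

*Step 1: Mazes.* Put $r(0)=0$, and for $l>0$ let $r(l)\in\{1,2,3\}$ be congruent to $l$ modulo 3. Put $0^+=3^+=1$, $1^+=2$, and $2^+=3$. Then $r(l+1)=r(l)^+$, and $a$, $a^+$, $a^{++}$ are always distinct. The *type* $r(n)$ of a point $n\in\mathbb N^k$ is defined coordinatewise, and $e_i$ is the $i$-th unit vector.

A *maze* consists of a dimension $k$, a nonempty set of *doors* $(\tau,i)$, where $\tau$ is a type and $1\le i\le k$, and a nonempty set of types called *exits*. Join $n$ and $n+e_i$ by an undirected edge whenever $(r(n),i)$ is a door. Let $\Gamma$ be the component of the origin. The maze is *open* if some point of $\Gamma$ has an exit as its type. It is *closed* if $\Gamma$ is finite and contains no such point.

I claim that no algorithm separates open from closed mazes.³ Deterministic two-counter machines, whose instructions are "increment" and "test for zero, and otherwise decrement", effectively simulate Turing machines (Minsky, 1967, ch. 14). Hence no algorithm separates those which halt in the accepting state from those which halt in the rejecting state, when started with empty counters. Before each instruction insert an increment of a third counter, the clock. Every step now changes the state of the machine.

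The *kind* of a step is $s=(q,\alpha,q',\alpha')$, which records the state and the type of the counters before and after it. The finitely many kinds can be read off the program. The maze has the three counters as coordinates, and a further coordinate, a flag, for each state and each kind. Flag doors will only join the values 0 and 1, so I describe the flags by the set of those raised. A configuration is represented by its counters and the flag set $\{q\}$. For each kind $s$, provide doors for these moves:

- $\{q\}\leftrightarrow\{q,s\}\leftrightarrow\{s\}$, at counter type $\alpha$;
- $\{s\}\leftrightarrow\{s,q'\}\leftrightarrow\{q'\}$, at counter type $\alpha'$;
- if the step changes a counter, the door for that counter at flag set $\{s\}$ and at counter type $\alpha$ for an increment, $\alpha'$ for a decrement.

One more door joins the origin to the initial configuration. The exits are the types of accepting configurations.

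These doors attach to configurations only paths of at most four points with flag $s$ raised. Each such path either joins the two configurations of an actual step of kind $s$ or is a dead end attached to one configuration. Every step is represented. So, if the machine accepts, the maze is open.

Suppose it rejects with clock value $c$. By determinism, the configurations in $\Gamma$ are those whose runs end in that same final configuration. These runs have at most $2c+1$ steps. Hence there are finitely many such configurations, none is accepting, and the maze is closed. This proves the claim.

*Step 2: The three lists.* Given a maze, let $D$ consist of variables $X^i_a$ for $1\le i\le k$ and $0\le a\le3$. Those with the same $i$ form a *track*. For a type $\tau$ put $L(\tau)=\{X^1_{\tau_1},\dots,X^k_{\tau_k}\}$. Number the doors and exits together as $t=1,\dots,m$. For a door $t=(\tau,i)$, let $\tau^+$ be $\tau$ with $\tau_i$ replaced by $\tau_i^+$, and put

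$$F_t=L(\tau)\cup L(\tau^+),\qquad B_t=L(\tau^+).$$

For an exit $t=\tau$, put $F_t=L(\tau)$ and $B_t=\emptyset$. Different doors have different sets $F_t$, each with $k+1$ members.

The temporal order begins with variables $H,H',Z_1,\dots,Z_m$, continues with $D$, and ends with $Y_1,\dots,Y_m$. The lists are as follows, all sets not mentioned being empty.

- $I_3$ contains all the variables. For $X\in D$, $G_3(X)=\{H\}\cup\{Z_t: X\notin F_t\}$. Further, $G_3(Y_t)=\{H',Z_t\}\cup B_t$.
- $I_2=D\cup\{Y_1,\dots,Y_m\}$. For $X\in D$, $G_2(X)$ consists of the predecessors of $X$ on its track. Further, $G_2(Y_1)=D$, and $G_2(Y_t)=\{Y_{t-1}\}$ for $t>1$.
- $I_1=L(0)\cup\{Y_m\}$, where 0 is the type of the origin, and $G_1(Y_m)=L(0)$.

*Step 3: Open mazes give inconsistent lists.* Let a model of either kind conform to $G_2$ and $G_3$. In the factorization according to $G_3$, sum out the $Y_u$ with $u\ne t$ and then $D-F_t$. Now $H'$ and $Z_t$ occur only in their own factors and in that of $Y_t$. Summing them out shows that $p(Y_t\mid F_t)=p(Y_t\mid B_t)$. For $t<m$, $G_2$ gives $p(Y_m\mid F_t)=\sum_{Y_t}p(Y_m\mid Y_t)\,p(Y_t\mid F_t)$. Hence

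$$p(Y_m\mid F_t)=p(Y_m\mid B_t)\quad\text{for all }t.\tag{2}$$

Fix a value $y$ of $Y_m$ and an $L(0)$-state $u$. Define distributions $w^i_l$ on the values of $X^i_{r(l)}$ by concentrating $w^i_0$ on $u_i$ and putting $w^i_{l+1}(x')=\sum_xw^i_l(x)\,p(x'\mid x)$. Let

$$\Phi(n)=\sum_{L(r(n))\text{-states }x}p(y\mid x)\prod_iw^i_{n_i}(x_i).$$

By $G_2$, the tracks are mutually independent. So, for a door $(\tau,i)$ and an $L(\tau)$-state $x$, (2) gives

$$p(y\mid x)=\sum_{x'}p(x'\mid x_i)\;p(y\mid x_1,\dots,x_{i-1},x',x_{i+1},\dots,x_k),$$

where $x'$ runs through the values of $X^i_{\tau_i^+}$. Substitution yields $\Phi(n)=\Phi(n+e_i)$ whenever $r(n)=\tau$. Thus $\Phi$ is constant on $\Gamma$.

At the origin its value is $p(y\mid u)$. At an exit it is $p(y)$, by (2). So in an open maze $Y_m$ is independent of $L(0)$, and $G_1$ is not realized.

*Step 4: A measure for closed mazes.* From now on let the maze be closed, and let $N\ge3$ exceed all coordinates in $\Gamma$. In this step and the next I construct models conforming to $G_2$ and $G_3$ and realizing $G_1$.

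In this step, densities are relative to the uniform distribution on tuples of signs $\pm1$ and are expanded into square-free monomials. Marginalizing deletes the monomials which contain an omitted sign. I need the following device.⁴

*Mixing.* Let some output variables be tuples of signs, and let $q$ be a strictly positive density on them. Let $\chi_j$ be finitely many nonconstant monomials, each with one designated sign occurring in it, and let $h_j$ be real functions of some finite-valued input variables. Then, for small $\varepsilon>0$, the conditional density $q+\varepsilon\sum_jh_j\chi_j$ can be produced with strictly positive factors from one new variable independent of the inputs. Each output depends only on the new variable and on the arguments of those $h_j$ whose designated sign it contains.

To see this, we may assume $|h_j|\le1$. Obtain $q_\theta$ from $q$ by dividing each coefficient of degree $d$ by $\theta^d$, and fix $\theta\in(0,1)$ so close to 1 that $q_\theta>0$. Put $\pi_j=\varepsilon\theta^{-\deg\chi_j}$, with $\varepsilon$ so small that $\sum\pi_j<\min q_\theta$.

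The new variable consists of a label and a tuple $s$ with one sign for each output sign. With probability $\pi_j$, the label is $j$ and $s$ is uniform subject to $\chi_j(s)=1$. The remaining mass goes to the label 0, with $s$ distributed according to $q_\theta-\sum\pi_j$. Given the new variable and the inputs, the output signs are independent with means $\theta s$, except that under label $j$ the mean of the designated sign is multiplied by $h_j$. Then label $j$ contributes $\pi_j(1+\theta^{\deg\chi_j}h_j\chi_j)$ to the output density, and label 0 contributes $q-\sum\pi_j$. The total is as claimed.

Now take signs $x^i_0,\dots,x^i_N$ for each track, and let $X^i_a$ be the tuple of those $x^i_l$ with $r(l)=a$. With $\rho=1/(2N)$, define the strictly positive density

$$p=\prod_i\Big(1+\rho\sum_{l<N}x^i_lx^i_{l+1}\Big).$$

Its marginal on each $L(\tau)$ is 1. For a door $t=(\tau,i)$, its marginal on $F_t$ is $p_t=1+\rho\sum x^i_lx^i_{l+1}$, summed over $l<N$ with $r(l)=\tau_i$. For each type put

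$$g_\tau=\sum_{n\in\Gamma,\ r(n)=\tau}\rho^{-(n_1+\dots+n_k)}\prod_ix^i_{n_i}.$$

Multiply out $g_{\tau^+}\,p_t$ for the door $t=(\tau,i)$. The cross terms with $l+1=n_i$ add up to $g_\tau$, because a point $n'$ of type $\tau$ is in $\Gamma$ iff $n'+e_i$ is. In the other cross terms no sign cancels. Hence

$$g_{\tau^+}\,p_t=g_{\tau^+}+g_\tau+d_t,$$

where each monomial of $d_t$ involves exactly the $k+1$ variables of $F_t$.

Let $\sigma$ be the sum of all $g_\tau$ and all $d_t$. For a door, the marginal of $\sigma$ on $F_t$ is $g_{\tau^+}+g_\tau+d_t$. For an exit it is $g_\tau=0$, since the maze is closed. So $f=\sigma/p$ satisfies

$$E(f\mid F_t)=f_t,\qquad E(f\mid L(0))=\prod_ix^i_0,\tag{3}$$

where $f_t=g_{\tau^+}$ for doors and $f_t=0$ for exits. Each $f_t$ is a function of $B_t$.

Let the $Z_t$ be independent fair signs. By (3), $p\cdot(f-f_t)$ has marginal 0 on $F_t$. So each of its monomials contains a sign outside $F_t$, which we designate. Mixing, with $H$ as the new variable, then gives $D$ the conditional density

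$$p\cdot\Big(1+\varepsilon\sum_tZ_t(f-f_t)\Big)$$

in accordance with $G_3$. The marginal density of $D$ is $p$, and $E(Z_t\mid D)=\varepsilon(f-f_t)$. Hence

$$E(Z_t+\varepsilon f_t\mid D)=\varepsilon f\quad\text{for every }t.\tag{4}$$

Let the $Y_t$ be signs, and put $q=\prod_{t>1}(1+y_{t-1}y_t/2)$. Write $y_1q=\sum_ja_j\chi_j$. All these monomials have odd degree and so are nonconstant. In each $\chi_j$ designate some $y_t$, and put $h_j=a_j(Z_t+\varepsilon f_t)$ for that $t$. Mix again, with the new variable $H'$ and a small parameter $\delta>0$. This completes a strictly positive measure conforming to $G_3$.

By (4), the density of the $Y_t$ given $D$ is $(1+\delta\varepsilon fy_1)\,q$. So the measure conforms to $G_2$. Finally, (3) gives $E(Y_m\mid L(0))=2^{1-m}\delta\varepsilon\prod_ix^i_0$, which varies with every member of $L(0)$. As these members are independent, $G_1$ is realized.

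*Step 5: An NCF for closed mazes.* Now let $X^i_a$ take as values a blank and the numbers $l\le N$ with $r(l)=a$. For $S\subseteq\{0,\dots,N\}$ put

$$\lambda(S)=\min\Big\{\sum_{l\in A}(N+1-l):\ A\subseteq\{0,\dots,N\},\ S\subseteq A\cup(A+1)\Big\}.$$

Then $\lambda$ is monotone, $\lambda(\emptyset)=0$, and $\lambda(\{l\})=N+1-l$. Moreover, $\lambda(\{l,l+1\})=\lambda(\{l\})$, whereas $\lambda(\{l,l'\})=\lambda(\{l\})+\lambda(\{l'\})$ if $|l-l'|\ge2$.

Describe a $D$-state $\omega$ by the sets $S_i$ of numbers shown on its tracks, and put $\kappa_D(\omega)=\sum_i\lambda(S_i)$. Call $\omega$ *$F$-minimal* if it has least rank among the states agreeing with it on $F$. By monotonicity, this means that blanking the variables outside $F$ does not lower its rank.

Mark two sorts of states:

- For each $n\in\Gamma$, mark the state $\omega_n$ with $S_j=\{n_j,n_j+1\}$ for all $j$. It is $F$-minimal iff $L(r(n))\subseteq F$.
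- For each door $t=(\tau,i)$, each $n\in\Gamma$ of type $\tau^+$, and each $l\le N$ with $r(l)=\tau_i$ and $l\ne n_i-1$, mark the state with $S_i=\{l,n_i\}$ and $S_j=\{n_j\}$ for $j\ne i$. Since $|l-n_i|\ge2$, it is $F$-minimal iff $F_t\subseteq F$.

Let $f$ be the indicator of the marked states. For a door, let $f_t$ be 1 if the values on $B_t$ form a point of $\Gamma$, and 0 otherwise. For an exit, let $f_t=0$. I claim that an $F_t$-state has a marked $F_t$-minimal extension iff $f_t=1$ there.

For exits this holds because no marked state is $F_t$-minimal. So let $t=(\tau,i)$ be a door. If $\omega_n$ is $F_t$-minimal, then $n$ has type $\tau^+$ or $\tau$. Accordingly $B_t$ shows $n$ or $n+e_i$, which in either case lies in $\Gamma$. An $F_t$-minimal state of the second sort belongs to the door $t$ itself and also shows a point of $\Gamma$ on $B_t$.

Conversely, let $B_t$ show $n\in\Gamma$. If the remaining variable of $F_t$ is blank, use $\omega_n$. If it shows $n_i-1$, use $\omega_{n-e_i}$. Otherwise use a state of the second sort. This proves the claim.

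Since ranks are integers, the claim implies that

$$\mu_t=\kappa_D-f+f_t$$

has the same marginal on $F_t$ as $\kappa_D$.

Let the values of $H$ be the tuples $(\omega^0,\dots,\omega^m)$ of $D$-states in which each $\omega^t$ with $t\ge1$ agrees with $\omega^0$ on $F_t$. Give such a tuple the rank

$$\max\{\kappa_D(\omega^0),\mu_1(\omega^1),\dots,\mu_m(\omega^m)\}.$$

The component $\omega^0$ then has marginal $\kappa_D$, and $\omega^t$ has marginal $\mu_t$. For, given one component, we can choose $\omega^0$, if it is not the given one, and then all the rest as minimizers subject to the required agreement. By the equality of the marginals on each $F_t$, this does not raise the maximum.

Put $c=\max\kappa_D+2$ and $b=c+1$. Let the $Z_t$ be independent bits whose value 1 has rank $c$. In the following conditional ranks, a prescribed value has rank 0. Every value not mentioned has a finite rank so large that it affects none of the minima computed.

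Prescribe for $X\in D$ its value in $\omega^t$, where $t$ is least with $Z_t=1$ and $X\notin F_t$. If there is no such $t$, prescribe its value in $\omega^0$. Thus the prescribed $D$-state is $\omega^0$ if all $Z_t$ are 0, and $\omega^t$ if only $Z_t$ is 1. All other cases have rank at least $2c$. Since $0\le\mu_t<c$, we get

$$\kappa(\omega)=\kappa_D(\omega),\qquad\kappa(\omega,Z_t=1)=c+\mu_t(\omega).\tag{5}$$

Let the $Y_t$ be bits, and for $y\in\{0,1\}^m$ put

$$\nu(y)=b\sum_ty_t+bm\sum_{t>1}y_t(1-y_{t-1}).$$

Let $H'$ take the values $(y,0)$ with rank $\nu(y)$ and, when $y_1=1$, also $(y,1)$ with rank $\nu(y)-b$. Both prescribe $Y_t=y_t$, with one exception. Under $(y,1)$, for the last $t$ with $y_t=1$, the prescribed value is 0, while the value 1 has rank $1-f_t$ if $Z_t=1$. The resulting NCF conforms to $G_3$.

Only three routes to a pair $(\omega,y)$ are relevant:

- Through $(y,0)$, it has rank $\kappa_D(\omega)+\nu(y)$.
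- Through $(y,1)$, if $y_1=1$, it has rank $\nu(y)-b+c+\mu_t(\omega)+1-f_t(\omega)$ by (5). This equals $\kappa_D(\omega)+\nu(y)-f(\omega)$.
- Through $(y',1)$, where $y$ is $y'$ with its last 1 erased, it has rank $\kappa_D(\omega)+\nu(y')-b$. This is no better than the first route, since $\nu(y')-b\ge\nu(y)$.

Hence

$$\kappa(\omega,y)=\kappa_D(\omega)+\nu(y)-y_1f(\omega),$$

and this conforms to $G_2$.

Among the $y$ with $y_m=1$, the string of ones has least rank, so $\kappa(Y_m=1\mid\omega)=bm-f(\omega)$. The only marked $L(0)$-minimal state is $\omega_0$. Therefore the rank of $Y_m=1$ given an $L(0)$-state is $bm-1$ if all its variables show 0, and $bm$ if one of them is blank. So $G_1$ is realized.

*Step 6: Closed mazes give consistent lists.* By (F2), it remains to provide for the arrows of $G_3$ and $G_2$.

If $G_3(V)\ne\emptyset$, take a parity model for $G_3(V)\cup\{V\}$. This set contains $H$ or $H'$. So the model is uniform on $I_2$ and conforms to all three lists.

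If $G_2(V)\ne\emptyset$, put $T=G_2(V)\cup\{V\}$. With respect to $G_3$ and $I_2$, the variable $H$ links all members of $D$, $H'$ links all the $Y_t$, and $Z_1$ links $Y_1$ to the members of the nonempty set $D-F_1$. So $T$ is connected and is its own witness. The model given by (F4) conforms to $G_3$ and $G_2$ and has $C_{I_2}(V)=G_2(V)$. It is uniform on $I_1$, because $T\not\subseteq I_1$.

Thus closed mazes yield triples consistent for both kinds of model, and open mazes yield triples consistent for neither. Step 1 completes the proof. ∎

*Proof of Theorem 4:* For given ranges, consistency is expressed by a sentence of the theory of real closed fields in the case of measures, and of Presburger arithmetic in the case of NCFs. Both theories are decidable. Hence the consistent triples are recursively enumerable. An enumeration of the inconsistent ones, or a computable bound on the ranges, would now decide consistency, contrary to Theorem 3. ∎

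## Notes

¹ The ingredients of this theorem are largely known. The functions $Q_S$ and their properties are due to Tian and Pearl (2002). The identity of admissible and parameterizing sets is Lemma 3.7 in the arXiv version of Evans (2018). Evans (2021) uses spanning trees and sums modulo 2 to make two "densely connected" variables equal, and (F4) is a noisy version of his construction for arbitrary admissible sets. What is added here is the exact description of the possible sets of direct causes, for NCFs as well as measures, and its use in Theorem 2.

² This product is a standard tool; cf. Geiger and Pearl (1990) and, for NCFs, Studený (1995).

³ Turning the steps of a deterministic counter machine into symmetric moves is a familiar technique from the study of word problems; cf. Kharlampovich and Sapir (1995).

⁴ It is an elementary, strictly positive form of the familiar fact that no-signalling correlations close to the uniform distribution have local hidden variable models. For a far-reaching relative see Evans (2018).
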